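# The Capacity of Black-Box Fusion in Multi-View Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-view stochastic block model, each of $t$ graphs shows a random two-way split of $k$ hidden communities. Cohen-Addad, d'Orsi, Lattanzi and Nasser proved that per-view estimates of pairwise correlation $\alpha$ can be fused using $O(\log k/\alpha^2)$ views, and that black-box fusion needs $\Omega(\log k/\alpha)$ views. We show that each bound is tight, at a different accuracy.

For constant accuracy we find a sharp threshold at $\log k/\kappa(\alpha)$ views, where $\kappa(\alpha)\approx\alpha/4$ is the capacity of a binary symmetric channel. Below it no rule recovers a constant fraction of the labels. Above it one polynomial-time rule recovers almost all of them. The rule tolerates arbitrary dependence among the errors of an estimate and needs only a calibration condition on their means, which random relabeling enforces.

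For error $k^{-\Omega(1)}$ and for exact recovery we prove lower bounds of $\Omega(\log k/\alpha^2)$ and $\Omega(\log n/\alpha^2)$, which match the known algorithm. Finally, we show that without calibration no number of views allows accurate recovery.

## 1 Introduction

A common way to cluster several graphs on one vertex set is *late fusion*: run a community detection routine on each graph, then combine the outputs. Its appeal is that the second step need not know how the first one works. The standard combination rule adds up, for each pair of vertices, the evidence that they belong together [FJ05].

Cohen-Addad, d'Orsi, Lattanzi and Nasser [CDLN24] analyzed this rule in a model where each graph carries at most one bit about each vertex. If the routine has pairwise correlation $\alpha$, their algorithm labels all but a $k^{-\Omega(1)}$ fraction of the vertices from $O(\log k/\alpha^2)$ views, and all of them from $O(\log n/\alpha^2)$ views. They also proved that a rule which treats the routine as a black box needs $\Omega(\log k/\alpha)$ views.

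To our knowledge the factor $1/\alpha$ between these bounds has remained open. Sharp thresholds are known for multi-layer models with two communities [YLS24, GHL26]. For Gaussian mixtures with enough samples, squared separation of order $\log k$ is necessary and sufficient [RV17, EGV24]. All these results rely on independent noise, which a black box does not promise.

**Model.** We use the model of [CDLN24].

**Model 1.1** (Multi-view stochastic block model). Draw $z\in[k]^n$ and $f_1,\dots,f_t:[k]\to\{\pm1\}$ independently and uniformly, and put $x_{\ell i}=f_\ell(z_i)$. The graph $G_\ell$ contains each edge $ij$ independently with probability $(1+\frac{\epsilon_\ell}{2}x_{\ell i}x_{\ell j})\frac{d_\ell}{n}$. The *agreement* $R(\hat z,z)$ is the fraction of vertices on which $\hat z$ equals $z$, maximized over permutations of the labels.

**Definition 1.2** (Boxes). A *box* is a randomized map from $x\in\{\pm1\}^n$ to $X\in[-1,1]^{n\times n}$. View $\ell$ applies its own box to $x_\ell$, with independent randomness, and produces $X_\ell$. A box has *correlation* $\alpha$ if, under Model 1.1,
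$$\mathbb E[X_{ij}\mid x_i=x_j]-\mathbb E[X_{ij}\mid x_i\ne x_j]\ge\alpha\qquad\text{for all }i\ne j.\tag{1}$$

- It is *calibrated* if, for each $x$, the mean $\mathbb E[X_{ij}\mid x]$ depends on the pair $i\ne j$ only through $(x_i,x_j)$.
- It is *$\alpha$-unbiased* if $\mathbb E[X_{ij}\mid x]=\frac\alpha2x_ix_j$ for $i\neq j$.

A *fusion rule* maps $X_1,\dots,X_t$ to a labeling $\hat z$. It knows $k$ and $\alpha$ but not the boxes.

Boxes satisfying (1) are the estimates of [CDLN24, Appendix B]. An $\alpha$-unbiased box is calibrated and has correlation $\alpha$. Any routine for $G_\ell$ becomes a calibrated box if we permute the vertices at random before calling it and undo the permutation afterwards.

Throughout, $\alpha$ is a constant, $k\to\infty$, and $k\le n^{1-\Omega(1)}$. We ask two questions.

*How many views does black-box fusion need?* *Does the answer depend on the accuracy we demand?*

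### 1.1 Results

**Weak recovery.** For $\alpha\in[0,2]$ and $\vartheta=\sqrt{\alpha/2}$, let
$$\kappa(\alpha)=\tfrac{1+\vartheta}{2}\log(1+\vartheta)+\tfrac{1-\vartheta}{2}\log(1-\vartheta)=\sum_{j\ge1}\frac{(\alpha/2)^j}{2j(2j-1)}.$$
This function is increasing and convex, and $\frac\alpha4\le\kappa(\alpha)\le\frac\alpha2\log2$.

**Theorem 1.3** (Sharp threshold). Fix $\alpha\in(0,2]$ and $\varepsilon,\eta\in(0,1)$.

1. There is an $\alpha$-unbiased box on which every rule has $\mathbb E\,R(\hat z,z)=o(1)$ whenever $t\le(1-\varepsilon)\log k/\kappa(\alpha)$.
2. There is a polynomial-time rule with the following guarantee. If $t\ge(1+\varepsilon)\log k/\kappa(\alpha)$, then for all calibrated boxes of average correlation at least $\alpha$, it achieves $R(\hat z,z)\ge1-\eta$ with probability $1-o(1)$.

Part 1 uses the example of [CDLN24], which flips labels independently, and replaces Fano's inequality by a strong converse. The main work is Part 2. It says that no calibrated box is harder than this example, even by a constant factor.

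By [CDLN24, Theorem 3.1], if $d_\ell\epsilon_\ell^2/4>1$, a polynomial-time routine satisfies (1) with a constant $C_\ell>0$ for i.i.d. labels of any bias. Given $f_\ell$, the entries of $x_\ell$ are i.i.d., and their bias is $o(1)$ with high probability. After random relabeling, that routine is therefore a calibrated box of correlation $C_\ell-o(1)$. So Part 2 improves their bound of $O(\log k/C^2)$ views as follows.

**Corollary 1.4.** Fix $C,\varepsilon,\eta>0$. In Model 1.1, suppose $d_\ell\epsilon_\ell^2/4>1$ for all $\ell$ and the $C_\ell$ average at least $C$. Then $(4+\varepsilon)\log k/C$ views suffice to reach agreement $1-\eta$ in polynomial time, with high probability.

**Exact recovery.** At higher accuracy, independent flips are no longer the example to use, and the factor $1/\alpha^2$ becomes necessary.

**Theorem 1.5** (Lower bound at high accuracy). Let $\alpha\le1/4$. Let $\eta\in[0,1/64]$, possibly depending on $n$, and put $M=\lfloor\min\{1/(8\eta),\sqrt n\}\rfloor$. For every rule there is an $\alpha$-unbiased box, used in all views, such that
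$$\mathbb P\big(R(\hat z,z)\ge1-\eta\big)\le\frac{16\alpha^2t+1}{\log M}+o(1).$$

Thus error $k^{-c}$, for a fixed $c>0$, needs $\Omega(\log k/\alpha^2)$ views. Exact recovery needs $\Omega(\log n/\alpha^2)$ views. At the accuracies it reaches, the algorithm of [CDLN24] is optimal among black-box rules up to constants, whatever their running time.

**Uncalibrated boxes.** Calibration cannot be dropped from Theorem 1.3.

**Theorem 1.6.** Let $M\ge2$ be a fixed integer dividing $n$. There is a box of correlation $2/M$ such that $\mathbb E\,R(\hat z,z)\le1/M+o(1)$ for every $t$ and every rule.

Appendix B of [CDLN24] asserts that their algorithm reaches agreement $1-k^{-\Omega(1)}$ under (1) alone. Theorem 1.6 shows that this assertion needs an additional hypothesis. Their own per-view routine is symmetrized, so our example does not apply to it.

### Organization

Section 2 explains the ideas. Section 3 collects properties of the estimates, and Section 4 uses them to prove Theorem 1.3(2). Section 5 lists open questions. Appendix A proves Theorem 1.6, and Appendix B proves Theorems 1.3(1) and 1.5. Appendix C proves the statements of Section 3.

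### Notation

Logarithms are natural unless marked. We write $T_a=\{i:z_i=a\}$ for community $a$ and $c_a=(f_\ell(a))_{\ell\le t}$ for its *codeword*. The symbol $\operatorname{avg}$ denotes a uniform average, $\|\cdot\|$ the Euclidean or spectral norm, and $\odot$ the entrywise product.

"With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the boxes. W.h.p. all communities have size $(1\pm o(1))n/k$, and we use this without comment. In Sections 3 and 4 and Appendix C, hidden constants may depend on $\alpha,\varepsilon,\eta$.

## 2 Techniques

**Decoys.** Let $x'$ be a permuted copy of $x$. A box can add a large multiple of $\pm x'x'^{\mathsf T}$, with a random sign, and remain unbiased. If all views use the same permutation, they show a second community structure that is far more visible than the true one. Only a bias of order $\alpha$ tells the two apart. We prove Theorem 1.5 by hiding the truth among $M$ local decoys, so that finding it means finding one biased coin among $M$.

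**Finding a few candidate sets.** With $O(\log k/\alpha)$ views, a test on a single pair of vertices can err with probability $k^{-O(\alpha)}$. False pairs then swamp the true ones, unless we first restrict attention to $O(k)$ sets of size $O(n/k)$.

We consider small sets that can be located from the views even when any one block of views is withheld. Above capacity, large parts of the true communities have this property. A set with this property cannot overfit the withheld block, so it correlates with the $x_\ell$ only if it overlaps some community substantially. A greedy procedure then selects $O(k)$ such sets, and the pair test cuts them into nearly pure pieces.

**Joining the pieces.** Two pieces of one community may look unrelated. Here we use the fact that a box sees only $x_\ell$, so it cannot single out a community. We show that, as a result, the pieces fall into very few types. Within a type, the appearance of a piece in view $\ell$ depends only on one bit of its codeword.

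Each type therefore displays a copy of the codebook, with some coordinates flipped or erased. A random codebook aligns with such a copy in essentially one way, and this identifies the pieces that belong together.

**Remark 2.1** (Connection with earlier work). The pair test is that of [CDLN24], with centering added. We also use weak regularity and its energy argument [FK99], inheritance of regularity by random submatrices [ADKK03], list decoding of random codes [Eli91], the pinning lemma [Mon08, RT12], and iterative filtering [DKK+16]. Asking different groups of views to agree on a set is in the spirit of co-training [BM98].

## 3 Properties of calibrated estimates

Fix $\alpha,\varepsilon,\eta$ and calibrated boxes as in Theorem 1.3(2). We may assume that each $X_\ell$ is symmetric with zero diagonal. We keep only $t=\lceil(1+\varepsilon)\log k/\kappa(\alpha)\rceil$ views, chosen at random. Any family of size $2^{O(t)}$ can then be enumerated in polynomial time.

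Put $\varepsilon'=\varepsilon/4$. Choose constants $\alpha'\in(\alpha/2,\alpha)$ and $B\in\mathbb N$ such that, for large $k$, the number $t_0=\lfloor t/(B+1)\rfloor$ satisfies
$$(B-1)\,t_0\,\kappa(\alpha')\ge(1+3\varepsilon')\log k.\tag{2}$$
Draw disjoint random *blocks* $I_0,\dots,I_B$ of $t_0$ views each, and let $I=I_1\cup\dots\cup I_B$. W.h.p. each block has average correlation at least $\alpha-o(1)$. We treat the blocks as fixed from now on.

Let $m=\lceil(1+\varepsilon')\log_2k\rceil$. Let $\mathcal G$ be the set of multiples of $1/D$ in $[-1,1]$, where the integer constant $D$ satisfies $(1-1/D)^t\ge k^{-\varepsilon'}$.

The four statements below are proved in Appendix C.

**Fact 3.1** (Random codewords). There are constants $L_0,\beta>0$ such that w.h.p. the following hold.

(a) The matrix with rows $c_a$ has squared spectral norm at most $2k$. Hence, for each $u\in[-1,1]^t$, only $O(k/t)$ labels satisfy $|\langle u,c_a\rangle|>\beta m$.

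(b) For each $u\in\mathcal G^t$, at most $L_0$ labels satisfy $\prod_\ell(1+u_\ell c_{a\ell})\ge k^{1+\varepsilon'}$.

(c) For each set $J$ of $m$ views and each $v\in\{\pm1\}^J$, some set of $O(k/t)$ labels meets every pair $a\ne a'$ for which $c_a\odot c_{a'}$ differs from $v$ in at most $10\beta m$ coordinates of $J$.

Calibration is used only in the next lemma.

**Lemma 3.2** (Margin and pair test).

(a) W.h.p., for every block $I_b$,
$$\sum_{i,j}\Big(\tfrac\alpha2-\operatorname*{avg}_{\ell\in I_b}x_{\ell i}x_{\ell j}X_{\ell,ij}\Big)_+=o(n^2).$$

(b) There is a polynomial-time *pair test* that uses only the views in $I_0$ and has the following property. W.h.p. over $z$, there is a set $V_0(z)$ of $o(n)$ vertices such that, given $z$, for each $i\in[n]$ and $j\notin V_0$ the test correctly decides whether $z_i=z_j$ with probability $1-o(1)$.

**Lemma 3.3** (Colorings). For each constant $\xi>0$ there is a constant $Q$ with the following property. From $X_\ell$ alone, one can compute in polynomial time a coloring $y_\ell:[n]\to[Q]$ and a matrix $W_\ell\in[-1,1]^{Q\times Q}$ such that
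$$E_\ell=X_\ell-\big(W_\ell(y_\ell(i),y_\ell(j))\big)_{ij}\quad\text{satisfies}\quad\|E_\ell\|\le\xi n.$$
Moreover, w.h.p., for all but an $o(1)$ fraction of the triples $(\ell,a,a')$, the $T_a\times T_{a'}$ submatrix of $E_\ell$ has norm at most $5\sqrt\xi\,n/k$.

Let $\phi_\ell(i)\in\{0,1\}^Q$ be the indicator vector of the color $y_\ell(i)$. For a vertex set $P$, let $h_\ell(P)=\operatorname{avg}_{i\in P}\phi_\ell(i)$ be its color distribution.

**Lemma 3.4** (Few types). Fix constants $\xi,p>0$, and let $\omega\to\infty$ arbitrarily slowly. W.h.p. there are distributions $H_\ell(\tau,\pm1)$ on $[Q]$, for $\ell\in I$ and $\tau\in[\omega]$, with the following property. For all but $o(k)$ labels $a$, every $P\subseteq T_a$ with $|P|\ge pn/k$ has a *type* $\tau\in[\omega]$ such that
$$\operatorname*{avg}_{\ell\in I}\|h_\ell(P)-H_\ell(\tau,c_{a\ell})\|_1=o(1),\tag{3}$$
uniformly in $a$ and $P$.

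## 4 The algorithm

The rule runs three procedures in turn. We work on the high-probability events of Section 3.

**Finding cells.** Choose a constant $\rho\in(0,1)$ with $\rho t\le\varepsilon'\log k$, and set
$$\eta'=\rho^B\eta,\qquad L=8BL_0/\eta',\qquad s=\lceil\eta'n/(4k)\rceil,\qquad\lambda=\alpha/10.$$
Color the views by Lemma 3.3 with $\xi=(\alpha-\alpha')\eta'/8$. For $b\in[B]$, let $\mathcal F_b$ consist of the sets of size at most $Ln/k$ that have the form
$$\Big\{i:\prod_{\ell\in I\setminus I_b}\big(1+u_\ell(y_\ell(i))\big)\ge k^{1+\varepsilon'}\Big\},\qquad u_\ell:[Q]\to\mathcal G.$$
Then $|\mathcal F_b|=2^{O(t)}$. Call a vertex set *confined* if, for every $b\in[B]$, it lies inside a member of $\mathcal F_b$.

> **Algorithm 1 (Cells).** Start with residuals $r_i=(\phi_\ell(i))_{\ell\in I}\in\mathbb R^{I\times[Q]}$. While there are a confined set $S$ of size $s$ and an array $g\in\{\pm1\}^{I\times[Q]}$ with $\sum_{i\in S}\langle g,r_i\rangle\ge\lambda s|I|$, record $S$ as a *cell* and subtract $(\lambda/Q)g$ from $r_i$ for every $i\in S$.

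To carry out a step, enumerate $g$ and one member of each $\mathcal F_b$. Then take the $s$ vertices of their intersection with the largest $\langle g,r_i\rangle$.

The potential $\sum_i\|r_i\|^2$ starts at $n|I|$ and drops by at least $\lambda^2s|I|/Q$ per step. So there are at most $N_0k$ cells, where $N_0=4Q/(\lambda^2\eta')$. At termination, averaging over subsets of size $s$ gives
$$\Big\|\sum_{i\in S}r_i\Big\|_1\le\lambda|S||I|\qquad\text{for every confined }S\text{ with }|S|\ge s.\tag{4}$$

For a vertex set $U$, define $\theta_\ell(U)=\|\operatorname{avg}_{i\in U}x_{\ell i}\phi_\ell(i)\|_1\in[0,1]$. Since the entries of $W_\ell$ lie in $[-1,1]$,
$$\sum_{i,j\in U}x_{\ell i}x_{\ell j}X_{\ell,ij}\le\theta_\ell(U)^2|U|^2+\xi n|U|.$$
Lemma 3.2(a) and the choice of $\xi$ therefore give, for every block,
$$\operatorname*{avg}_{\ell\in I_b}\theta_\ell(U)^2\ge\alpha'/2\qquad\text{for all }U\text{ with }|U|\ge\eta'n/2.\tag{5}$$

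The next lemma is where the capacity enters.

**Lemma 4.1.** Every set $U$ with $|U|\ge\eta n$ has a subset $U'$ with $|U'|\ge\eta'n/2$ such that each nonempty $U'\cap T_a$ is confined and has size at least $s$.

*Proof.* We construct $U=U_0\supseteq\dots\supseteq U_B$ with $|U_b|\ge\rho|U_{b-1}|$. Given $U_{b-1}$, let $\mu_\ell(q)$ be the mean of $x_{\ell i}$ over its vertices of color $q$, or $0$ if there are none. By the definition of $\kappa$ and Jensen's inequality,
$$\operatorname*{avg}_{i\in U_{b-1}}\log\big(1+\mu_\ell(y_\ell(i))x_{\ell i}\big)=\operatorname*{avg}_{i\in U_{b-1}}\kappa\big(2\mu_\ell(y_\ell(i))^2\big)\ge\kappa\big(2\theta_\ell(U_{b-1})^2\big).$$
By convexity, (5) and (2), the sum of the right side over $\ell\in I\setminus I_b$ is at least $(1+3\varepsilon')\log k$.

Round $\mu_\ell$ toward zero to a $\mathcal G$-valued function $\tilde\mu_\ell$. Each factor $1\pm\mu_\ell$ keeps at least a $1-1/D$ fraction of its value. Put
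$$\mathcal L_i(a)=\prod_{\ell\in I\setminus I_b}\big(1+\tilde\mu_\ell(y_\ell(i))c_{a\ell}\big),\qquad F_{b,a}=\{i\in[n]:\mathcal L_i(a)\ge k^{1+\varepsilon'}\}.$$
On $U_{b-1}$, the function $\log\mathcal L_i(z_i)$ has mean at least $(1+2\varepsilon')\log k$ and never exceeds $t$. So $U_b=\{i\in U_{b-1}:i\in F_{b,z_i}\}$ contains at least an $\varepsilon'\log k/t\ge\rho$ fraction of $U_{b-1}$.

Thus $|U_B|\ge\eta'n$. By Fact 3.1(b), $\sum_a|F_{b,a}|\le L_0n$ for each $b$. So at most $BL_0k/L$ labels have $|F_{b,a}|>Ln/k$ for some $b$. Remove their communities from $U_B$, and also remove the communities with $|U_B\cap T_a|<s$. Each of these two removals costs at most $\eta'n/4$ vertices. For the remaining labels, $U_B\cap T_a\subseteq F_{b,a}\in\mathcal F_b$ for all $b$. ∎

**Lemma 4.2** (Confined sets do not overfit). For each constant $\zeta>0$ there is a constant $\delta\in(0,1)$ such that w.h.p. every confined set $S$ with $\max_a|S\cap T_a|\le\delta n/k$ satisfies
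$$\operatorname*{avg}_{\ell\in I}\Big|\sum_{i\in S}x_{\ell i}\Big|\le\zeta n/k.$$

*Proof.* Fix $b$, and condition on $z$ and on the views outside $I_b$. This determines $\mathcal F_b$ and leaves the bits $c_{a\ell}$, $\ell\in I_b$, independent and uniform. For $F\in\mathcal F_b$ and $v\in\{\pm1\}^{I_b}$, let
$$p_a=\min\{|F\cap T_a|k/n,\ \delta\},\qquad \Gamma_{F,v}=\sum_ap_a\Big|\sum_{\ell\in I_b}v_\ell c_{a\ell}\Big|.$$
We have $\sum_ap_a\le L$ and $\sum_ap_a^2\le L\delta$. So $\mathbb E\,\Gamma_{F,v}\le L\sqrt{t_0}\le\zeta t_0/2$ for large $k$, and the bounded differences inequality gives
$$\mathbb P(\Gamma_{F,v}>\zeta t_0)\le\exp\big(-\zeta^2t_0/(8L\delta)\big).$$
For small $\delta$, this survives a union bound over the $2^{O(t)}$ pairs $(F,v)$.

If $S\subseteq F$ is as in the statement, then $|S\cap T_a|\le p_an/k$ for all $a$. Hence
$$\sum_{\ell\in I_b}\Big|\sum_{i\in S}x_{\ell i}\Big|\le\frac nk\max_v\Gamma_{F,v}\le\zeta t_0\frac nk.$$
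Averaging over $b$ proves the lemma. ∎

Fix the $\delta$ given by $\zeta=\eta'/(2N_0)$. For a cell $S$, call $S\cap T_a$ a *heavy part* if it has more than $\delta n/k$ vertices.

**Lemma 4.3.** W.h.p. the heavy parts cover all but $\eta n$ vertices.

*Proof.* Suppose not. Apply Lemma 4.1 to the uncovered set to get $U'$. By (5) and $\theta_\ell\ge\theta_\ell^2$,
$$\operatorname*{avg}_{\ell\in I}\Big\|\sum_{i\in U'}x_{\ell i}\phi_\ell(i)\Big\|_1\ge\frac\alpha4|U'|.$$
Write $(\phi_\ell(i))_\ell=r_i+\frac\lambda Q\sum_{S\ni i}g_S$, where $g_S$ is the array used with the cell $S$. We bound the two contributions to the left side.

Each $x_\ell$ is constant on each $U'\cap T_a$. So by (4), the residuals contribute at most $\lambda|U'|$.

A cell $S$ contributes at most $\lambda\operatorname{avg}_\ell|\sum_{i\in S\cap U'}x_{\ell i}|$. The set $S\cap U'$ is confined and avoids the heavy parts, so Lemma 4.2 applies to it. All cells together contribute at most $\lambda N_0\zeta n\le\lambda|U'|$.

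The total is at most $\alpha|U'|/5$, a contradiction. ∎

**Cutting cells into pieces.** Choose an integer constant $\nu$ with $N_0(1-\delta)^\nu\le\eta/2$, and let $\delta'=\eta/(N_0\nu)$.

> **Algorithm 2 (Pieces).** Draw $\nu$ independent uniform pivots from each cell, and process all pivots in turn. For a pivot $i$ of a cell $S$, collect the vertices of $S$ that the pair test accepts together with $i$ and that lie in no earlier piece. If there are at least $\delta'n/k$ of them, they form a new *piece*.

The pieces are disjoint, and their sizes lie between $\delta'n/k$ and $s\le n/k$. In particular there are $O(k)$ of them. For the analysis, let the *label* $a(P)$ of a piece be the community of its pivot, and let $P^\circ=P\cap T_{a(P)}$.

**Lemma 4.4.** W.h.p. the pieces cover all but $(3\eta+o(1))n$ vertices, and $\sum_P|P\setminus P^\circ|=o(n)$.

*Proof.* Given $z$, the cells and pivots are independent of the views in $I_0$. The algorithm runs $O(n)$ pair tests. By Lemma 3.2(b) and Markov's inequality, w.h.p. only $o(n)$ tests on vertices outside $V_0$ are wrong. Since the pieces are disjoint and $|V_0|=o(n)$, the second claim follows.

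A heavy part receives none of its cell's pivots with probability at most $(1-\delta)^\nu$. The total size of such parts has mean at most $\eta n/2$ and variance at most $N_0ks^2=o(n^2)$. So it is at most $\eta n$ w.h.p. The sets rejected as too small contain at most $N_0\nu\delta'n=\eta n$ vertices. Together with Lemma 4.3, this gives the first claim. ∎

**Linking pieces.** Let $\gamma=(\alpha-\alpha')/6$ and $\Lambda=\lceil4/\delta'\rceil$. Recolor the views by Lemma 3.3, now with $\xi=(\gamma\delta'/10)^2$. From here on, $Q$, $W_\ell$, $E_\ell$ and $h_\ell$ refer to the new colorings.

A *probe* maps a color distribution $h$ to $3(h(Z)-\vartheta)/\gamma$, clipped to $[-1,1]$. Here $Z\subseteq[Q]$, and $\vartheta\in[0,1]$ is a multiple of $\gamma/3$. There are $O(1)$ probes, and each is $O(1)$-Lipschitz.

A *reader* is a set $J\subseteq I$ of $m$ views together with a probe $\psi_\ell$ for each $\ell\in J$. It gives each piece the *word* $w(P)=(\psi_\ell(h_\ell(P)))_{\ell\in J}$. There are $2^{O(t)}$ readers.

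> **Algorithm 3 (Links).**
>
> 1. *Filter.* For each reader separately, start with all pieces. While some $v\in\{\pm1\}^J$ has $\langle v,w(P)\rangle\ge2\beta m$ for more than $k/\sqrt t$ remaining pieces, delete those pieces. The rest *survive* this reader.
> 2. *Link.* Consider two readers with the same $J$ and with words $w,w'$. Distinct pieces $P,P'$ are *eligible* if they survive the first and second reader respectively, are not yet linked to each other, each have fewer than $\Lambda$ links, and satisfy $\langle w(P),w'(P')\rangle\ge(1-\beta)m$. While some two readers admit a matching of at least $k/t^{1/4}$ eligible pairs, link all pairs of that matching.
> 3. *Output.* Give distinct labels to the $k$ connected components that contain the most vertices. Label all other vertices arbitrarily.

**Remark 4.5** (Running time). Each step of the three algorithms enumerates $2^{O(t)}=k^{O(1)}$ objects and does polynomial work for each. The exponent depends on $\alpha,\varepsilon,\eta$.

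Choose an integer $\omega\to\infty$ with $\omega\le\log t$, so slowly that the error terms in Lemmas 3.2(a) and 3.3 remain $o(n^2)$ and $o(1)$ after multiplication by $\omega^6$. Apply Lemma 3.4 with $p=\delta'/2$.

By Lemma 4.4, all but $o(k)$ pieces have $|P^\circ|=(1-o(1))|P|$, and each label has at most $\Lambda$ such pieces. Discarding $o(k)$ more, we may assume that each has a type $\tau$ for which (3) holds, for both $P^\circ$ and $P$. Call these pieces *clean*. Call a link *bad* unless it joins two clean pieces with the same label.

**Lemma 4.6.** There are $o(k)$ bad links.

*Proof.* Every piece has at most $\Lambda$ links. So only $o(k)$ links touch a piece that is not clean, and step 2 has $O(t^{1/4})$ rounds. It suffices to show that one round creates $O(\omega^2k/\sqrt t)$ bad links between clean pieces.

Fix a reader and a type $\tau$. Write $\psi_\ell(H_\ell(\tau,e))=u_\ell+\sigma_\ell e$ for $e=\pm1$, so that $|u_\ell|+|\sigma_\ell|\le1$. By (3), every clean piece of type $\tau$ and label $a$ satisfies, on the coordinates in $J$,
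$$\|w(P)-u-\sigma\odot c_a\|_1=o(t).\tag{6}$$

First suppose $\|u\|_1\ge4\beta m$, and let $v=\operatorname{sign}(u)$, with $\operatorname{sign}(0)=1$. By (6) and Fact 3.1(a), all but $O(k/t)$ clean pieces of this type have $\langle v,w(P)\rangle\ge2\beta m$. So only $O(k/\sqrt t)$ of them survive the filter. Over all such types and both readers, they account for $O(\omega k/\sqrt t)$ pairs of the matching.

Now take a type for each reader, with coefficients $(u,\sigma)$ and $(u',\sigma')$, such that $\|u\|_1,\|u'\|_1<4\beta m$. By (6), an eligible clean pair of these types, with labels $a\ne a'$, satisfies
$$\sum_{\ell\in J}\sigma_\ell\sigma'_\ell c_{a\ell}c_{a'\ell}\ge(1-\beta)m-8\beta m-o(t)\ge(1-10\beta)m.$$
So $c_a\odot c_{a'}$ differs from $\operatorname{sign}(\sigma\odot\sigma')$ in at most $10\beta m$ coordinates of $J$. By Fact 3.1(c), a matching contains $O(k/t)$ such pairs. There are at most $\omega^2$ pairs of types. ∎

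Call a label *undisturbed* if its pieces are all clean and touch no bad link. By Lemma 4.6, all but $o(k)$ labels are undisturbed. Their pieces have fewer than $\Lambda$ links.

**Lemma 4.7.** At termination, at most $k/\omega$ undisturbed labels have two pieces that are not linked to each other.

*Proof.* Suppose not. By pigeonhole, there are types $\tau,\tau'$ and a set $A$ of at least $k/\omega^3$ undisturbed labels such that each $a\in A$ has unlinked pieces $P_a,P_a'$ of types $\tau,\tau'$. We exhibit a matching that step 2 would have accepted.

Draw $a,a'\in A$ independently, then $i\in P_a^\circ$, $j\in P_{a'}'^\circ$ and $\ell\in I$, all uniformly. Each pair $(i,j)$ has probability $O(\omega^6/n^2)$. By Lemma 3.2(a), the mean of $c_{a\ell}c_{a'\ell}X_{\ell,ij}$ is at least $\alpha/2-o(1)$.

By Lemma 3.3, the matrices $E_\ell$ contribute at most $10\sqrt\xi/\delta'+o(1)=\gamma+o(1)$ to this mean. The remainder is $\operatorname{avg}_\ell D_\ell^{\mathsf T}W_\ell D'_\ell$, where
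$$D_\ell=\operatorname*{avg}_{a\in A}c_{a\ell}h_\ell(P_a^\circ),\qquad D'_\ell=\operatorname*{avg}_{a\in A}c_{a\ell}h_\ell(P_a'^\circ).$$

Fact 3.1(a) gives $\operatorname{avg}_\ell(\operatorname{avg}_{a\in A}c_{a\ell})^2=O(\omega^3/t)=o(1)$. With (3), this yields
$$\operatorname*{avg}_{\ell\in I}\big\|D_\ell-\tfrac12\big(H_\ell(\tau,1)-H_\ell(\tau,-1)\big)\big\|_1=o(1),$$
and likewise for $D'_\ell$ and $\tau'$. Let $\Delta_\ell\in[0,1]$ be the total variation distance between $H_\ell(\tau,1)$ and $H_\ell(\tau,-1)$, and define $\Delta'_\ell$ from $\tau'$ in the same way. Since $|D^{\mathsf T}W_\ell D'|\le\|D\|_1\|D'\|_1$, we obtain
$$\operatorname*{avg}_{\ell\in I}\Delta_\ell\Delta'_\ell\ge\alpha/2-\gamma-o(1).$$

So the number of views with $\Delta_\ell,\Delta'_\ell\ge\gamma$ is at least
$$\Big(\frac\alpha2-2\gamma-o(1)\Big)|I|\ge\frac{\alpha'}2|I|\ge\frac{\kappa(\alpha')}{\log2}|I|\ge m,$$
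where the last step uses (2). Let $J$ consist of $m$ of these views.

For $\ell\in J$, some set of colors has probabilities that differ by at least $\gamma$ under $H_\ell(\tau,1)$ and $H_\ell(\tau,-1)$. Hence some probe maps $H_\ell(\tau,\pm1)$ to $\pm1$. The same holds for $\tau'$. For the two resulting readers, both $w(P_a)$ and $w'(P'_a)$ are within $\ell_1$-distance $o(t)$ of $c_a$ on $J$. Their inner product is therefore $m-o(t)$.

Each of the two filters has $O(\sqrt t)$ rounds. By Fact 3.1(a), each round deletes $O(k/t)$ of these pieces. So at least $k/\omega^3-O(k/\sqrt t)\ge k/t^{1/4}$ of the disjoint pairs $(P_a,P'_a)$ are eligible. This contradicts termination. ∎

*Proof of Theorem 1.3(2).* By Lemmas 4.6 and 4.7, for all but $o(k)$ labels, the pieces with that label, if there are any, form exactly one connected component. The other components contain $o(k)$ pieces, and hence $o(n)$ vertices. So keeping only the $k$ largest components discards $o(n)$ vertices. By Lemma 4.4, $R(\hat z,z)\ge1-3\eta-o(1)$ w.h.p. Running the rule with $\eta/4$ in place of $\eta$ proves the theorem. ∎

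## 5 Conclusions and future directions

The cost of black-box fusion is proportional to $1/\alpha$ at constant error and to $1/\alpha^2$ at polynomially small error. Our lower bounds concern rules that see only the estimates. They do not restrict algorithms that process the graphs jointly.

**Intermediate accuracy.** For unbiased boxes and large $n$, our results suggest that error $\eta$ costs $\Theta(\log k/\alpha+\log(1/\eta)/\alpha^2)$ views. We have the upper bound only for constant $\eta$ and for $\eta\le k^{-\Omega(1)}$.

**Faster rules.** Our analysis needs $k$ to be very large in terms of $1/\alpha$, and the exponent of the running time also grows with $1/\alpha$. We do not know whether a fixed exponent is possible near capacity.

## A Failure of fusion without calibration

*Proof of Theorem 1.6.* Let $\pi$ be a permutation of $[n]$ whose cycles all have length $M$. The box outputs
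$$X=\frac1M\sum_{q=0}^{M-1}(x\circ\pi^q)(x\circ\pi^q)^{\mathsf T}.$$

We first check (1). The term $q=0$ contributes $2/M$. Any other term has $(i,j)$ entry $x_ux_v/M$ with $u\ne v$, and its contribution has the sign of $\operatorname{Cov}(x_ux_v,x_ix_j)$. Given $z$, the product $x_ux_vx_ix_j$ has mean $0$ or $1$. Therefore
$$\mathbb E[x_ux_vx_ix_j]\ge\mathbb P(z_u=z_v,\ z_i=z_j)\ge k^{-2}=\mathbb E[x_ux_v]\,\mathbb E[x_ix_j],$$
so this contribution is nonnegative.

Replacing $z$ by $z\circ\pi^q$ changes neither its distribution nor the outputs. Hence
$$M\,\mathbb E\,R(\hat z,z)=\sum_q\mathbb E\,R(\hat z,z\circ\pi^q).$$
Inclusion–exclusion on the $M$ sets of agreeing vertices gives
$$\sum_qR(\hat z,z\circ\pi^q)\le1+\sum_{q<q'}R(z\circ\pi^q,z\circ\pi^{q'}).$$

Fix $q<q'$ and a permutation of the labels. The number of agreements between $z\circ\pi^q$ and $z\circ\pi^{q'}$ has mean $n/k$, and changing one coordinate of $z$ changes it by at most $2$. The bounded differences inequality and a union bound over the $k!=e^{o(n)}$ permutations show that each term of the last sum is $o(1)$ w.h.p. ∎

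## B Information-theoretic lower bounds for black-box rules

### B.1 Below capacity

*Proof of Theorem 1.3(1).* We adapt the strong converse of [Wol57]. Let $\vartheta=\sqrt{\alpha/2}$. The box draws independent signs $y_i$ with means $\vartheta x_i$ and outputs $yy^{\mathsf T}$. It is $\alpha$-unbiased. We reveal all the signs $y_{\ell i}$ and all the maps $f_\ell$ to the rule.

Given $z_i=a$, the vector $(y_{\ell i})_\ell$ has density $\mathcal L_i(a)=\prod_\ell(1+\vartheta y_{\ell i}c_{a\ell})$ with respect to the uniform distribution. The variable $\log\mathcal L_i(z_i)$ is a sum of $t$ bounded i.i.d. terms of mean $\kappa(\alpha)$. By Chebyshev's inequality, $\mathcal L_i(z_i)\le k^{1-\varepsilon/2}$ w.h.p. For any guess $\hat a$ computed from $(y_{\ell i})_\ell$ and the codewords,
$$\mathbb P\big(\hat a=z_i,\ \mathcal L_i(z_i)\le k^{1-\varepsilon/2}\big)\le\frac1k\sum_ak^{1-\varepsilon/2}\,\mathbb P_{\rm unif}(\hat a=a)=k^{-\varepsilon/2}.$$
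So the largest posterior probability $p_i$ of a value of $z_i$ has mean $o(1)$.

Given the revealed data, the $z_i$ are independent. Hoeffding's inequality and a union bound over the $e^{o(n)}$ label permutations give $R(\hat z,z)\le\operatorname{avg}_ip_i+o(1)$ w.h.p. ∎

### B.2 High accuracy

*Proof of Theorem 1.5.* Note that $8\le M\le\sqrt n$. Let $h=\lfloor n/(2M)\rfloor$, and fix disjoint vertex sets $V_1,\dots,V_M$ of size $2h$. Let $\pi_q$ swap the vertices of $V_q$ in pairs and fix all others. For $w\in\{\pm1\}^n$, put
$$N_q(w)=(w\circ\pi_q)(w\circ\pi_q)^{\mathsf T}-ww^{\mathsf T}.$$

**The boxes.** For $r\in[M]$, box $r$ acts on $x$ as follows. It sets $w=x\circ\pi_r$. It draws independent signs $b_1,\dots,b_M$ with $\mathbb E\,b_r=4\alpha$ and $\mathbb E\,b_q=0$ for $q\ne r$. It outputs
$$X=\frac\alpha2ww^{\mathsf T}+\frac18\sum_qb_qN_q(w).$$
Each entry is nonzero in at most two of the matrices $N_q$, so $|X_{ij}|\le\alpha/2+1/2\le1$. Also
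$$\mathbb E[X\mid x]=\frac\alpha2\big(ww^{\mathsf T}+N_r(w)\big)=\frac\alpha2xx^{\mathsf T},$$
so the box is $\alpha$-unbiased.

**The index $r$ is hidden.** Draw $r$ uniformly and use box $r$ in every view. The labeling $z'=z\circ\pi_r$ is uniform and independent of $r$, and view $\ell$ uses $w=f_\ell(z')$. So the outputs are functions of $z'$, the maps $f_\ell$, and the $t\times M$ array $b$ of signs. Moreover, $(z',f)$ is independent of $(r,b)$.

Given $r$, the divergence of $b$ from a uniform array is at most $(4\alpha)^2t$. This bounds the mutual information between $r$ and $(z',f,b)$. By Fano's inequality, any guess of $r$ from $(z',f,b)$ is correct with probability at most $(16\alpha^2t+1)/\log M$.

**An accurate labeling reveals $r$.** By Chernoff bounds, w.h.p. both of the following hold for $z'$.

- In every $V_q$, at least $h/2$ of the swapped pairs have two distinct labels.
- Every label has at most half of its vertices in any union $V_q\cup V_{q'}$.

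Compare $z'\circ\pi_q$ with $z'\circ\pi_{q'}$ for $q\ne q'$. They coincide outside $V_q\cup V_{q'}$. By the second property, permuting labels loses at least as many agreements outside this union as it gains inside. By the first property, their agreement is therefore at most $1-h/n$.

Now $1-R$ satisfies the triangle inequality, $z=z'\circ\pi_r$, and $\eta n\le n/(8M)<h/2$. So if $R(\hat z,z)\ge1-\eta$, then $r$ is the unique $q$ that maximizes $R(\hat z,z'\circ\pi_q)$. The claimed bound thus holds on average over $r$, and hence for some box. ∎

**Remark B.1** (Tightness). For completeness, here is the matching upper bound for $\alpha$-unbiased boxes, following [CDLN24]. Given $z$, comparing $\operatorname{avg}_\ell X_{\ell,ij}$ with $\alpha/4$ decides whether $z_i=z_j$, with error probability at most $e^{-\alpha^2t/32}$.

Let $\eta>0$ and $t\ge32\log(k^5/\eta)/\alpha^2$, and draw $k^2$ random pivots. W.h.p. they hit every community, all tests between pivots are correct, and at most $\eta n$ vertices have a wrong test against a pivot. This gives agreement $1-\eta$. Taking $\eta=1/(2n)$ gives exact recovery.

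## C Deferred proofs

*Proof of Fact 3.1.* (a) The $t\times t$ Gram matrix of the columns has diagonal entries $k$. Its off-diagonal part has expected squared Frobenius norm at most $t^2k=o(k^2)$. This proves the norm bound. The consequence follows from $\sum_a\langle u,c_a\rangle^2\le2kt$ and $m=\Theta(t)$.

(b) The product has mean $1$, so each label qualifies independently with probability at most $k^{-1-\varepsilon'}$. The failure probability is at most $|\mathcal G|^tk^{-\varepsilon'L_0}$, which is $o(1)$ for a large constant $L_0$.

(c) Since $2^{-m}\le k^{-1-\varepsilon'}$, for small $\beta$ a given pair qualifies with probability at most $k^{-1-\varepsilon'/2}$. Disjoint pairs are independent. With $j=\lceil k/t\rceil$, the probability that some $(J,v)$ has $j$ disjoint qualifying pairs is at most
$$3^t\binom{k^2}{j}k^{-(1+\varepsilon'/2)j}\le3^t\big(etk^{-\varepsilon'/2}\big)^j=o(1).$$
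The labels in a maximal family of disjoint qualifying pairs form the required set. ∎

*Proof of Lemma 3.2.* By calibration and symmetry, for $i\ne j$,
$$\mathbb E[X_{\ell,ij}\mid x_\ell]=g_{0\ell}+g_{1\ell}(x_{\ell i}+x_{\ell j})+g_{2\ell}x_{\ell i}x_{\ell j},$$
where the coefficients are functions of $x_\ell$ bounded by $1$. Let $\bar x_\ell=\operatorname{avg}_ix_{\ell i}$. For $\ell\ne\ell'$, both $\bar x_\ell$ and $\langle x_\ell,x_{\ell'}\rangle/n$ have second moment at most $1/k+1/n$.

Let $\alpha_\ell$ be the correlation of box $\ell$. Since $\mathbb P(x_{\ell i}=x_{\ell j})=\frac12+\frac1{2k}$, inequality (1) gives $\mathbb E[x_{\ell i}x_{\ell j}X_{\ell,ij}]\ge\alpha_\ell/2-o(1)$. Averaging over pairs yields $\mathbb E\,g_{2\ell}\ge\alpha_\ell/2-o(1)$.

Next we show that $\operatorname{Cov}(g_{2\ell},g_{2\ell'})=o(1)$ for $\ell\ne\ell'$. We use the following result of [Wit75]: if the pairs $(A_i,A'_i)$ are i.i.d. and binary with correlation coefficient $\varrho$, then any function of $(A_i)_i$ and any function of $(A'_i)_i$ have correlation at most $|\varrho|$ in absolute value.

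Given $f_\ell$ and $f_{\ell'}$, this applies to the pairs $(x_{\ell i},x_{\ell'i})$, and $\varrho=o(1)$ w.h.p. The two conditional means depend on $f_\ell$ and on $f_{\ell'}$ respectively, so they are independent. This proves the covariance bound. By Chebyshev's inequality, w.h.p.
$$\operatorname*{avg}_{\ell\in I_b}g_{2\ell}\ge\alpha/2-o(1)\qquad\text{for every block.}\tag{7}$$

(a) Given all the $x_\ell$, the variable $\operatorname{avg}_{\ell\in I_b}x_{\ell i}x_{\ell j}X_{\ell,ij}$ has variance at most $1/t_0$. For $i\ne j$ its mean is
$$\operatorname*{avg}_\ell g_{2\ell}+\operatorname*{avg}_\ell g_{0\ell}x_{\ell i}x_{\ell j}+\operatorname*{avg}_\ell g_{1\ell}(x_{\ell i}+x_{\ell j}).$$
Averaged over $i,j$, the squares of the last two terms are $O(\operatorname{avg}_{\ell,\ell'\in I_b}|\langle x_\ell,x_{\ell'}\rangle|/n)$, which has expectation $o(1)$. Now apply (7) and Markov's inequality.

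(b) Let $X'_\ell=\Pi X_\ell\Pi$, where $\Pi$ projects orthogonally to the all-ones vector. The test accepts $i\ne j$ if $\operatorname{avg}_{\ell\in I_0}X'_{\ell,ij}\ge\alpha/4$, and it always accepts $i=j$. The entries of $X'_\ell$ are bounded by $4$, and for $i\ne j$,
$$\mathbb E[X'_{\ell,ij}\mid x_\ell]=g_{2\ell}(x_{\ell i}-\bar x_\ell)(x_{\ell j}-\bar x_\ell)+O(1/n).$$

Given a balanced $z$, the views are independent. So the test statistic has variance $O(1/t_0)$ and mean $G_{z_iz_j}+o(1)$, where
$$G_{aa'}=\operatorname*{avg}_{\ell\in I_0}\mathbb E[g_{2\ell}f_\ell(a)f_\ell(a')\mid z].$$
The diagonal entries of $G$ are all equal, and by (7) they are at least $\alpha/2-o(1)$ w.h.p. The functions $f(a)f(a')$, $a<a'$, are orthonormal, so Bessel's inequality gives $\sum_{a<a'}G_{aa'}^2\le1$. Hence at most $64/\alpha^2$ pairs have $|G_{aa'}|>\alpha/8$. Let $V_0$ be the union of the communities in these pairs, and apply Chebyshev's inequality. ∎

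*Proof of Lemma 3.3.* Drop the index $\ell$ and put $\xi_0=\xi/4$. Since $\|X\|_F\le n$, at most $\xi_0^{-2}$ eigenvalues exceed $\xi_0n$ in absolute value. Their unit eigenvectors $v$ satisfy $\sqrt n|v_i|\le1/\xi_0$. Color vertex $i$ by the list of values $\sqrt n\,v_i$, rounded to multiples of $\xi_0$. This uses a bounded number of colors.

Let $\Pi$ project onto the vectors that are constant on color classes. Each of these eigenvectors has $\|v-\Pi v\|\le\xi_0$. So $\|X-\Pi X\|\le2\xi_0n$ and $\|X-\Pi X\Pi\|\le\xi n$. The entries of $\Pi X\Pi$ are block averages of $X$, and they define $W$.

For the second claim, fix $a\ne a'$ and condition on $(f,x,X)$. Each $z_i$ is then independent and uniform on $f^{-1}(x_i)$. W.h.p. both preimages have at least $k/3$ labels. The fourth power of the norm of the $T_a\times T_{a'}$ submatrix is at most
$$\sum_{i,i'\in T_a}\ \sum_{j,j'\in T_{a'}}E_{ij}E_{i'j}E_{ij'}E_{i'j'}.$$

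The same sum over any fixed submatrix of $E$ lies between $0$ and $\|E\|^2\|E\|_F^2\le4\xi^2n^4$. Terms with a repeated index change the mean by $O((n/k)^3)$. So the displayed sum has mean at most $(324\xi^2+o(1))(n/k)^4$. Only quadruples that share a vertex are dependent, so its variance is $O((n/k)^7)$.

By Chebyshev's inequality, the norm is at most $5\sqrt\xi\,n/k$ with probability $1-o(1)$. Markov's inequality over the triples completes the proof. ∎

*Proof of Lemma 3.4.* Let $d\to\infty$ slowly. Regard $Y_\ell=(y_\ell(i),x_{\ell i})$ as a random variable over a uniformly random vertex $i$. Draw $r$ uniformly from $\{0,\dots,d-1\}$. Then draw a list $K$ of $r$ views and two further views $\ell,\ell'$, all independently and uniformly from $I$. By the chain rule for mutual information,
$$\mathbb E_{K,\ell,\ell'}\operatorname{MI}(Y_\ell;Y_{\ell'}\mid Y_K)\le\log(2Q)/d.\tag{8}$$

Call $Y_K(i)$ the *pattern* of vertex $i$. Let $F_\ell(\sigma,e)$ be the color distribution in view $\ell$ among the vertices with pattern $\sigma$ and $x_{\ell i}=e$. If there are no such vertices, choose any distribution. Define
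$$\chi_\ell(i)=\phi_\ell(i)-F_\ell(Y_K(i),x_{\ell i}).$$

Fix colors $q,q'$ and let $g(i)=\chi_\ell(i)_q\,\chi_{\ell'}(i)_{q'}\in[-1,1]$. Split the vertices into classes according to their signs $x$ in the views $K,\ell,\ell'$. If $Y_\ell$ and $Y_{\ell'}$ were independent given $Y_K$, then $g$ would sum to zero on each class. Pinsker's inequality therefore gives
$$\sum_{\text{classes }C}\Big|\sum_{i\in C}g(i)\Big|\le n\sqrt{2\operatorname{MI}(Y_\ell;Y_{\ell'}\mid Y_K)}.\tag{9}$$

Now condition on $f$, $x$ and $X$ in the views $K,\ell,\ell'$. This fixes $g$ and the classes. A box sees only its input, so the $z_i$ remain independent, each uniform on the labels consistent with its class.

If $k_C$ labels are consistent with a class $C$, then for each such label $a$, the sum $\sum_{i\in T_a}g(i)$ has conditional mean $k_C^{-1}\sum_{i\in C}g(i)$. The conditional variances of these $k$ sums add up to at most $n$. So the conditional expectation of $\sum_a|\sum_{i\in T_a}g(i)|$ exceeds the left side of (9) by at most $\sqrt{kn}$.

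Define
$$\Xi_a=\operatorname*{avg}_{\ell,\ell'\in I}\ \sum_{q,q'}\Big|\sum_{i\in T_a}\chi_\ell(i)_q\,\chi_{\ell'}(i)_{q'}\Big|.$$
By (8) and (9),
$$\mathbb E\sum_a\Xi_a\le Q^2n\Big(\sqrt{2\log(2Q)/d}+\sqrt{k/n}\Big)=o(n).$$
So w.h.p. there is a list $K$ for which all but $o(k)$ labels have $\Xi_a=o(n/k)$.

Take such a label $a$ and any $P\subseteq T_a$ with $|P|\ge pn/k$. Let $v_\ell\in\{\pm1\}^Q$ be the sign vector of $\sum_{i\in P}\chi_\ell(i)$. By Cauchy–Schwarz, and then enlarging the sum from $P$ to $T_a$,
$$\operatorname*{avg}_\ell\Big\|\operatorname*{avg}_{i\in P}\chi_\ell(i)\Big\|_1\le\Big(\frac1{|P|}\sum_{i\in T_a}\big(\operatorname*{avg}_\ell\langle v_\ell,\chi_\ell(i)\rangle\big)^2\Big)^{1/2}\le\sqrt{\Xi_a/|P|}=o(1).$$
Hence $h_\ell(P)$ is within $o(1)$ of $\sum_\sigma\mu_P(\sigma)F_\ell(\sigma,c_{a\ell})$ on average over $\ell$, where $\mu_P$ is the distribution of patterns on $P$.

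Finally, fix a $(1/d)$-net $\{\mu_\tau\}$, in $\ell_1$-distance, of the distributions on patterns. Its size is bounded in terms of $d$ and $Q$, so it is at most $\omega$ if $d$ grows slowly enough. Give $P$ the type of a nearest net point, and set
$$H_\ell(\tau,e)=\sum_\sigma\mu_\tau(\sigma)F_\ell(\sigma,e).$$
This proves (3). ∎
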